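# A Crossing Information Criterion for Model-Free Region Selection with Markov Functional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Region selection asks where a functional predictor is irrelevant to a response. We show that it needs no regression model when the predictor is a fully observed, real-valued, continuous strong Markov process whose unknown law satisfies a mild positivity condition. Two sample curves that meet twice can be exchanged between the meetings without changing their joint law. This gives exact sign tests of conditional independence, which we combine into an information criterion. For every sample size and every conditional law of the response, the selected set covers all null intervals of at least a prescribed length with a prescribed probability. It is consistent for their union when the error level tends to zero slowly enough. For elliptic diffusions, a boundary at which the local slope grows like the $p$th power of the distance, on some ball of curves, is located at the rate $n^{-1/(2p+3)}$, up to a power of $\log\log n$ if $p$ is unknown. This is the minimax rate of the linear model with a Brownian predictor. We also prove that the prescribed length cannot be dispensed with, and that tests valid for all diffusions in two or more dimensions have no power against Brownian alternatives with a conditional density.

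**Key words and phrases:** conditional independence, diffusion process, distribution-free inference, functional data, information criterion, region selection

## 1. Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $Y$ is real and $X$ is a continuous random function on $[0,1]$. In the functional linear model

$$Y=a_0+\int_0^1X(t)\beta(t)\,dt+\varepsilon, \tag{1.1}$$

the null region is the set on which $\beta$ vanishes. Its meaning does not depend on linearity: it is the part of the curve that can be discarded without losing information about $Y$. We call an open set $U\subset(0,1)$ *removable* if

$$Y\perp\!\!\!\perp X\mid\{X(t):t\notin U\}. \tag{1.2}$$

The *null region* $N$ is the union of all removable open intervals, and the *active region* is $A=[0,1]\setminus N$. In (1.1) with a Brownian predictor, $N$ is the largest open subset of $(0,1)$ on which $\beta=0$ almost everywhere.

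For the linear model, James et al. (2009), Zhou et al. (2013) and Lin et al. (2017) selected regions by sparse regularization, and Hall and Hooker (2016) estimated a truncation point. Our starting point is Huang and Wang (2021). They minimized an information criterion over regions obeying a minimal length restriction, related its error to the order $p$ at which $\beta$ leaves zero, and named nonlinear models, the number of intervals and points of impact as further problems. Beyond linearity, a regression function on a space of curves generally cannot be estimated at any polynomial rate (Mas, 2012), and existing selection theory relies on low-dimensional structure. Ferraty et al. (2010) and Poß et al. (2020) treated responses that depend on finitely many values of $X$, and Zhu et al. (2026) combined a projection of $X$ with a neural network.

One could instead test (1.2), but without restrictions on the joint law no valid test of conditional independence has power (Shah and Peters, 2020). The tests for functional data of Lundborg et al. (2022), Manten et al. (2024) and Tang and Li (2026) are calibrated asymptotically or approximately. Exact methods exist when the covariate law is known (Candès et al., 2018; Berrett et al., 2020), when it belongs to a Gaussian or finite-state graphical model (Huang and Janson, 2020), or under stochastic monotonicity (Hore et al., 2025).

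We assume instead that $X$ is Markov, a constraint on functional data also studied by Naepels and Panaretos (2026). Its law is unknown and is never estimated. Under a positivity condition, our criterion gives a finite-sample confidence set for the null intervals of length at least $L$, and is consistent for them whatever the conditional law of $Y$. For elliptic diffusions, and under a local growth condition at the boundaries, it attains the minimax rate of the linear model, with an iterated-logarithm loss if $p$ is unknown. In this setting the infinite dimension of $X$ does not slow down region selection. To our knowledge, this is the first test of (1.2) that is both valid in finite samples and consistent over such a class of predictors.

Exchanging two Markov paths after they meet is an idea of Karlin and McGregor (1959). Lowther (2009) used it for general real-valued diffusions, and Bladt and Sørensen (2014) used crossings to simulate bridges. The closest statistical precedent is Huang and Janson (2020), who eliminate the unknown law of a discrete Markov chain by conditioning. What we add is the use of crossings as exact ties, a proof that these ties detect every departure from the null region, and their power on shrinking windows.

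Section 2 defines the method and Section 3 states its properties. Section 4 gives examples, Section 5 gives two impossibility theorems, and Section 6 concludes. All proofs are in the supplementary section.

## 2. Methodology

### 2.1 Exchanging Curves between Crossings

Let $C$ be the space of continuous functions on $[0,1]$ with the supremum norm, and let $\mu$ be the law of $X$. A *window* is an interval $I=[a,b]\subset(0,1)$ with dyadic rational endpoints $a<b$. Its midpoint is denoted by $c$. For $x,x'\in C$, put

$$\chi_I(x,x')=\operatorname{sign}\{x(c)-x'(c)\}$$

if $x$ and $x'$ meet both in $[a,c]$ and in $[c,b]$, and put $\chi_I(x,x')=0$ otherwise. Here $\operatorname{sign}0=0$.

A *lens* of the pair is an interval $[\gamma,\gamma']$ such that $x=x'$ at its endpoints and nowhere between them. If $\chi_I\ne0$, one lens contains $c$, and it lies in $I$. The map

$$\Phi_I(x,x')=(\tilde x,\tilde x')$$

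exchanges the curves on this lens and leaves them unchanged elsewhere. If $\chi_I=0$, it does nothing. Thus $\Phi_I$ is an involution that preserves the function $|x-x'|$ and reverses $\chi_I$.

### 2.2 The CIC Method

For each window we use two ways of forming $\lfloor n/2\rfloor$ disjoint pairs of subjects. The *natural pairing* is $(1,2),(3,4),\dots$. The *sorted pairing* first orders the subjects by $X_i(a)$, breaking ties by index, and then pairs them consecutively. Sorting keeps crossings frequent in short windows.

Let $\mathcal B$ be the countable algebra generated by the open balls of $C$ that have a rational radius and a rational polynomial as center. Let $\mathcal G$ consist of the functions $y\mapsto1/2+\pi^{-1}\arctan(y-y_0)$ with $y_0$ rational. Their expectations determine a law on $\mathbb R$, because the Cauchy characteristic function has no zeros. Fix an enumeration of $\mathcal B\times\mathcal G$. For its $l$th element $(B,g)$ and a pair $(i,j)$, write $(\tilde X_i,\tilde X_j)=\Phi_I(X_i,X_j)$ and

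$$D_{ij}=\chi_I(X_i,X_j)\big\{g(Y_i)\,1(X_i,\tilde X_i\in B)-g(Y_j)\,1(X_j,\tilde X_j\in B)\big\}. \tag{2.3}$$

When $B=C$, the sign of $D_{ij}$ records whether the upper curve in the lens has the larger response. Let $Q_n(I,l)$ be the larger, over the two pairings, of

$$\frac{(\sum D_{ij})^2}{2\sum D_{ij}^2},\qquad\text{with }0/0=0. \tag{2.4}$$

For a candidate null interval $J=(s,t)\subset(0,1)$ and a window $I\subset J$, put $d_J(I)=\min(b-s,t-a)$. Given an integer $k_n\in[0,\log_2n]$, define

$$\operatorname{pen}_J(k,I,l)=\log\{3(1+|k-k_n|)^2\}+3\log\{1+2^kd_J(I)\}+\log\{l(l+1)\}. \tag{2.5}$$

This is a code length, as in Barron and Cover (1991). It charges little for windows near the ends of $J$. The *crossing information criterion* is

$$\operatorname{CIC}_n(J)=\max\{Q_n(I,l)-\operatorname{pen}_J(k,I,l)\}. \tag{2.6}$$

The maximum is over $l\le n$, integers $1\le k\le\log_2n$, and windows $I\subset J$ with endpoints in $2^{-k}\mathbb Z$. An empty maximum is $-\infty$.

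Fix a length $L\in(0,1)$ and a level $\alpha_n\in(0,1)$. We *accept* $J$ if its length is at least $L$ and

$$\operatorname{CIC}_n(J)\le\log\{4/(\alpha_nL)\}. \tag{2.7}$$

The estimate $\hat N$ is the union of the accepted intervals.

### 2.3 Computation Issues

**Step 1** For each window with endpoints in $2^{-k}\mathbb Z$, $2^k\le n$, form both pairings and find the lenses.

**Step 2** Compute the statistics $Q_n(I,l)$, of which there are at most $n^3$.

**Step 3** Return the intervals of length at least $L$ that satisfy (2.7).

Intervals are assessed separately, so there is no search over their combinations. The integer $k_n$ expresses a guess $2^{-k_n}$ at the attainable precision, and $k_n=0$ is always allowed.

## 3. Theoretical Properties

We begin with the assumption behind the exchange.

**(A1)** $X$ is strong Markov. That is, there is a probability kernel $P_{s,z}$ such that, for each stopping time $\tau\le1$ of its natural filtration, the law of $X(\cdot\vee\tau)$ given $(\tau,X(\cdot\wedge\tau))$ is $P_{\tau,X(\tau)}$.

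Time homogeneity, transition densities and moments are not required.

**Lemma 1.** *Under (A1), every $\Phi_I$ preserves $\mu\otimes\mu$.*

Some nondegeneracy is needed for $N$ to be meaningful. If the paths were constant, for example, any one value could replace all the others.

**(A2)** Let $0<t_1<\dots<t_k<1$, and let $H_1,\dots,H_k$ be closed half-lines. If $P\{X(t_j)\in H_j\}>0$ for each $j$, then $P\{X(t_j)\in H_j\text{ for all }j\}>0$.

This holds, for instance, when the transition densities are positive on a common interval. It ensures that separately removable intervals can be removed together.

**Theorem 1.** *Under (A1) and (A2), every open set whose closure lies in $N$ is removable. Consequently, $A$ is the smallest closed set containing $\{0,1\}$ such that $Y\perp\!\!\!\perp X\mid\{X(t):t\in V\}$ for each of its open neighborhoods $V$ in $[0,1]$.*

Let $N_L$ be the union of the components of $N$ of length at least $L$, and let $\lambda$ denote Lebesgue measure. The next two theorems place no condition on the law of $Y$ given $X$.

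**Theorem 2.** *Assume (A1), and let $n\ge2$.*

*(a) Suppose that the interior of the window $I$ is removable. For either pairing, conditionally on the pairs and on the values $|D_{ij}|$, the signs of the nonzero $D_{ij}$ are independent and uniform on $\{-1,1\}$.*

*(b) If (A2) also holds, then $P\{\operatorname{CIC}_n(J)>z\}\le4e^{-z}$ for every open interval $J\subset N$ and every $z>0$. Moreover,*

$$P(N_L\subset\hat N)\ge1-\alpha_n. \tag{3.8}$$

**Theorem 3.** *Assume (A1) and (A2).*

*(a) If an open interval $J\subset(0,1)$ is not contained in $N$, then $\liminf n^{-1}\operatorname{CIC}_n(J)>0$ almost surely.*

*(b) If $\log(1/\alpha_n)=o(n)$, then $\lambda(\hat N\setminus N_L)\to0$ almost surely. If also $\alpha_n\to0$, then $\lambda(\hat N\bigtriangleup N_L)\to0$ in probability.*

Thus rejecting $J\subset N$ when $\operatorname{CIC}_n(J)>\log(4/\alpha)$ has level $\alpha$ at every sample size. Its power tends to one against every alternative satisfying (A1) and (A2).

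For rates we need to quantify the fluctuations of $X$ and the strength of the signal.

**(A3)** $X$ takes values in an open interval $O$ and satisfies $dX=\theta(t,X(t))\,dt+\sigma(t,X(t))\,dW$, where $W$ is a Brownian motion. The Borel functions $\theta$, $\sigma$ and $1/\sigma$ are bounded on compact subsets of $[0,1]\times O$.

The coefficients are unknown and may be discontinuous. We show in Section S5 that (A3) implies (A2). Write $m_g(x)=E\{g(Y)\mid X=x\}$. For $p\ge-1$, we say that $u\in(0,1)$ has *order $p$* if the following holds.

**(A4)** There are an open ball $B_0\subset C$ with $\mu(B_0)>0$, a function $g\in\mathcal G$, a version of $m_g$, a sign $\varsigma\in\{-1,1\}$, and constants $\kappa>0$ and $0<\delta\le\min(u,1-u)$ such that

$$\varsigma\{m_g(x+e)-m_g(x)\}\ge\kappa h^{p+1}\min_{|t-u|\le h}e(t),\qquad0<h\le\delta, \tag{3.9}$$

whenever $x,x+e\in B_0$, $e\ge0$, and $e$ vanishes outside $(u-\delta,u+\delta)$.

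This is a one-sided bound on a single ball, which need not be known. It imposes nothing outside that ball.

In general, define

$$\rho_n=\left\{\frac{\log\log n+\log(1/\alpha_n)}{n}\right\}^{1/(2p+3)}. \tag{3.10}$$

In the *tuned case*, where $\alpha_n$ is constant and $|k_n-(\log_2n)/(2p+3)|\le1$, define instead $\rho_n=n^{-1/(2p+3)}$. In both cases put $\ell_n=n\rho_n^{2p+3}$.

**Theorem 4.** *Assume (A1), (A3) and $\log(1/\alpha_n)=o(n)$.*

*(a) If $u$ has order $p$, there are positive constants $c_1,M_0,n_0$ such that, for $M\ge M_0$ and $n\ge n_0$,*

$$P\{\text{some accepted interval contains }[u-M\rho_n,u+M\rho_n]\}\le e^{-c_1M\ell_n}.$$

*(b) Suppose that $N=N_L$ and that every endpoint in $(0,1)$ of a component of $N$ has order $p$. There are positive constants $c_1,M_0$ such that, for each fixed $M\ge M_0$, the following holds with probability at least $1-\alpha_n-e^{-c_1M\ell_n}-o(1)$. Every component of $N$ is accepted, and every accepted interval lies in the $M\rho_n$-neighborhood of one component. In particular,*

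$$\lambda(\hat N\bigtriangleup N)\le2M\rho_n/L.$$

The choice $k_n=0$, $\alpha_n=1/\log n$ gives the rate $(n^{-1}\log\log n)^{1/(2p+3)}$ for every $p$, without knowledge of $p$.

Part (b) also recovers the components themselves. Link two accepted intervals when their overlap is longer than $L/2$. On the event in (b), and for large $n$, the resulting clusters correspond one to one to the components of $N$. The union of each cluster gives the endpoints of its component to within $M\rho_n$.

## 4. Examples

Let $Y=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has an arbitrary law. The function $z\mapsto Eg(z+\varepsilon)$ has a continuous positive derivative. It is therefore enough to check (3.9) for $m$ on a ball where $m$ is bounded.

**Case I: Nonlinear regression.** Suppose that $m$ is Fréchet differentiable, with derivative $e\mapsto\int\beta(x,t)e(t)\,dt$ at $x$. Suppose that, for all $x$ in a ball of positive probability, $\varsigma\beta(x,t)\ge0$ for $|t-u|<\delta$, and $\varsigma\beta(x,t)\ge\kappa|t-u|^p$ on one half of this interval, where $p\ge0$. Integrating along the segment from $x$ to $x+e$ shows that $u$ has order $p$. In the linear model, this follows from conditions (A1) and (A10) of Huang and Wang (2021).

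**Case II: Points of impact.** Let $m(x)=f(x(u_1),\dots,x(u_S))$ with distinct $u_j\in(0,1)$. Suppose that $f$ is continuously differentiable and none of its partial derivatives vanishes identically on $O^S$. Under (A3), each $u_j$ has order $-1$. If the gaps between $0,u_1,\dots,u_S,1$ are at least $L$, the tuned method locates these points at the rate $n^{-1}$. Poß et al. (2020) obtained this rate for Gaussian predictors of Brownian roughness and certain mixtures of them, assuming that the partial derivatives have nonzero means. We need neither restriction, although they do not need the Markov property.

**Case III: The linear benchmark.** The rate of Huang and Wang (2021) is not a suitable benchmark. Their eigenvalue condition keeps the trace of the spline Gram matrix away from zero, whereas for square-integrable $X$ the Cauchy–Schwarz inequality makes this trace tend to zero as the knots are refined. We compare instead with a standard two-point bound.

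For $p\ge0$, let $\mathcal S_p$ consist of the slopes such that, for some $t_0\in[1/3,2/3]$, we have $(t_0-t)^p\le\beta(t)\le3$ on $[0,t_0]$ and $\beta=0$ on $(t_0,1]$.

**Proposition 1.** *In (1.1), let $a_0=0$, let $X$ be standard Brownian motion, and let $\varepsilon\sim N(0,1)$. For all large $n$, every estimator $\check N$ satisfies*

$$\sup_{\beta\in\mathcal S_p}P\{\lambda(\check N\bigtriangleup N)\ge n^{-1/(2p+3)}/2\}\ge1/4.$$

*For some $M$ and all large $n$, the tuned CIC estimator with $L=1/4$ and level $\alpha$ satisfies*

$$\sup_{\beta\in\mathcal S_p}P\{\lambda(\hat N\bigtriangleup N)>Mn^{-1/(2p+3)}\}\le2\alpha.$$

## 5. Limits of Model-Free Selection

The Markov property alone does not make (1.2) testable. It is also essential that the states of different subjects can coincide. For $\mathbb R^d$-valued predictors, consider the null laws under which $X(0)$ has a positive density, $Y\perp\!\!\!\perp X\mid X(0)$, and one of the following holds with a bounded Borel drift:

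(i) $d\ge2$ and $dX=\theta(t,X(t))\,dt+dW$;

(ii) $d=1$ and $dX=\theta(t,X(0),X(t))\,dt+dW$.

The whole interval $(0,1)$ is removable under these laws.

**Theorem 5.** *Fix $n$ and one of the cases (i) and (ii). Suppose that a test has level $\alpha$ under all the corresponding null laws. Then its power is at most $\alpha$ whenever $X$ is Brownian motion in $\mathbb R^d$ started from a standard normal vector and $Y$ has a conditional density given $X$ with respect to a fixed $\sigma$-finite measure.*

The minimal length is also needed, even when the law of $X$ is known.

**Theorem 6.** *Let $X$ be standard Brownian motion and $Y=m(X)+\varepsilon$, with independent $\varepsilon\sim N(0,1)$. No sequence of estimators satisfies $\lambda(\check N_n\bigtriangleup N)\to0$ in probability for every $1$-Lipschitz map $m:C\to[-1,1]$ whose null region is a finite, possibly empty, union of intervals.*

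## 6. Concluding Remarks

Under (A1) and (A2), crossings of the sample curves replace both a regression model and knowledge of the predictor law. Under (A3) and (A4), they also deliver the rate of the linear model.

The assumptions on $X$ are substantive. They suit rough trajectories, and they exclude typical smooth spectra and subject-specific drifts. Theorem 5(ii) shows that unrestricted dependence of the drift on a baseline value already rules out nontrivial valid tests. We have not analyzed discretization or measurement error, and we report no numerical study. We also leave open whether the iterated logarithm in (3.10) is necessary in our setting.

## Supplementary Materials: Proofs

Throughout, $X'$ is an independent copy of $X$, and $K(x)$ is the conditional law of $Y$ given $X=x$. An open set $U$ is removable exactly when $K$ has a version depending only on the values of $x$ outside $U$. Hence open subsets of removable sets are removable.

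### S1. Proof of Lemma 1

Let $\tau_s$ be the first time $t\ge s$ at which the two curves meet. Let $S_s$ exchange them on $[\tau_s,1]$. If there is no such time, put $\tau_s=1$ and let $S_s$ do nothing.

Write $\tau=\tau_s$. When either curve is held fixed, $\tau$ is a stopping time for the other. Let $H$ be a bounded measurable function of $(\tau,X(\cdot\wedge\tau),X'(\cdot\wedge\tau))$ that vanishes unless $X(\tau)=X'(\tau)$. Apply (A1) first with $X'$ fixed and then with $X$ fixed. For bounded measurable $f_1,f_2$, this gives

$$E\{Hf_1(X(\cdot\vee\tau))f_2(X'(\cdot\vee\tau))\}=E\{H\,(P_{\tau,X(\tau)}f_1)(P_{\tau,X'(\tau)}f_2)\}.$$

The right side is symmetric in $f_1$ and $f_2$. Therefore $S_s$ preserves $\mu\otimes\mu$.

We use the following *selection principle*. Suppose that countably many maps preserve both $\mu\otimes\mu$ and the function $|x-x'|$. Choosing one of them by a measurable rule based on $|x-x'|$ again gives a measure-preserving map. Indeed, each map leaves invariant the event on which it is chosen.

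If $\chi_I\ne0$, let $[\gamma,\gamma']$ be the lens containing $c$, and let $s_r$ be the largest multiple of $1/r$ not exceeding $\gamma$. Otherwise put $s_r=c$. By the selection principle, $S_{s_r}S_c$ preserves $\mu\otimes\mu$.

When $\chi_I=0$, this map is the identity. When $\chi_I\ne0$, it exchanges the curves on $[\tau_{s_r},\gamma']$, where $\gamma-1/r<\tau_{s_r}\le\gamma$. Since $x-x'$ is continuous and vanishes at $\gamma$, its output converges uniformly to $\Phi_I(x,x')$. A pointwise limit of measure-preserving maps on $C^2$ preserves the measure. ∎

### S2. Proof of Theorem 1

Call an open interval $J\subset(0,1)$ *inert* if, for every window $I\subset J$, the first component $\tilde X$ of $\Phi_I(X,X')$ satisfies $K(\tilde X)=K(X)$ almost surely. By Lemma 1, this does not depend on the version of $K$. Removable intervals are inert, so the union $N'$ of all inert intervals contains $N$. We prove that every open set $U$ with closure in $N'$ is removable. This gives the first assertion, and also

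$$\text{every inert interval is contained in }N. \tag{S.1}$$

By enlarging $U$, we may assume that it is a finite union of intervals $(u_j,v_j)$ with disjoint closures in $N'$. By compactness, choose $\eta>0$ such that the intervals $[u_j-\eta,v_j+\eta]$ are disjoint, and each of their closed subintervals of length at most $\eta$ lies in an inert interval.

Let $F$ be the event that $X$ and $X'$ meet in every such subinterval of length $\eta$. On $F$, let $Z$ equal $X'$ on $\bigcup_j[\tau_{u_j-\eta},\tau_{v_j}]$ and $X$ elsewhere. Off $F$, put $Z=X$. On $F$, the replaced set contains $U$, and its endpoints are determined by the curves outside $U$. Thus, on $F$, the curve $Z$ is a function of $X'$ and of the values of $X$ outside $U$.

We claim that $K(Z)=K(X)$ almost surely. On $F$, the curve $Z$ is obtained by exchanging countably many lenses. Each has length at most $\eta$, and so lies in an inert interval. Let $Z_r$ be obtained by exchanging only those of length at least $1/r$, with $Z_r=X$ off $F$.

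Each of these finitely many exchanges is performed by some $\Phi_I$ with $I$ in an inert interval: take dyadic endpoints just outside the lens. The first suitable window in a fixed enumeration is determined by $|X-X'|$, and so is $F$. There are only countably many finite compositions of such maps. Lemma 1, the selection principle and inertness therefore give $Z_r\sim\mu$ and $K(Z_r)=K(X)$ almost surely.

Uniform continuity of $X-X'$ gives $Z_r\to Z$ uniformly, so $Z\sim\mu$. Approximating $m_g$ in $L^1(\mu)$ by bounded continuous functions now shows that $E|m_g(Z_r)-m_g(Z)|\to0$. Hence $m_g(Z)=m_g(X)$ almost surely for every $g\in\mathcal G$, which proves the claim.

Let $X^\circ$ be a conditionally independent copy of $X$ given its values outside $U$, and take $X'$ independent of both. Let $F^\circ$ be the event $F$ for the pair $(X^\circ,X')$. On $F\cap F^\circ$, both pairs produce the same curve $Z$. Hence $K(X)=K(X^\circ)$ almost surely on $F\cap F^\circ$.

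Take $t_j=j/k$, $1\le j<k$, with $1/k<\eta/2$. By the intermediate value theorem, $F\cap F^\circ$ occurs if

$$X'(t_j)\ge\max\{X(t_j),X^\circ(t_j)\}\ \ (j\text{ even}),\qquad X'(t_j)\le\min\{X(t_j),X^\circ(t_j)\}\ \ (j\text{ odd}).$$

Any real random variable $\xi$ with law $\nu$ satisfies $\nu[\xi,\infty)>0$ and $\nu(-\infty,\xi]>0$ almost surely. Therefore (A2) gives $P(F\cap F^\circ\mid X,X^\circ)>0$ almost surely. It follows that $K(X)=K(X^\circ)$ almost surely. Each $m_g(X)$ then has zero conditional variance given the values outside $U$, so $U$ is removable.

If $V$ is an open neighborhood of $A$, its complement is a compact subset of $N$ and lies in a removable open set. So $A$ has the stated property. If another closed set containing $\{0,1\}$ has it, each point outside that set lies in a removable interval, and hence outside $A$. ∎

### S3. Proof of Theorem 2

(a) Choose a version of $K$ that depends only on the values outside $(a,b)$. The sample has law $\prod_i\mu(dx_i)K(x_i)(dy_i)$. By Lemma 1, this law is preserved when $\Phi_I$ is applied to a fixed pair $(X_i,X_j)$ and all responses stay in place.

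This operation changes no value at time $a$, so it changes neither pairing. If $(i,j)$ belongs to the pairing, the operation reverses $\chi_I$ and preserves both indicators in (2.3). It therefore reverses $D_{ij}$ and fixes the other terms. Given the pairing, the law of the terms is thus invariant under each separate change of sign.

(b) By Theorem 1, part (a) applies to every window in $J\subset N$. Hoeffding's inequality for the two pairings gives $P\{Q_n(I,l)>z\}\le4e^{-z}$.

Fix $k$ and an integer $i\ge1$. At most $2(i-1)$ windows in $J$ with endpoints in $2^{-k}\mathbb Z$ satisfy $2^kd_J(I)\in(i-1,i]$. Indeed, after choosing the end of $J$ that defines $d_J(I)$, the farther endpoint of $I$ is determined, and the nearer one has at most $i-1$ positions. Hence

$$\sum_{k,I,l}e^{-\operatorname{pen}_J(k,I,l)}\le\sum_k\frac1{3(1+|k-k_n|)^2}\cdot\sum_{i\ge1}\frac{2(i-1)}{i^3}\cdot\sum_{l\ge1}\frac1{l(l+1)}\le1.$$

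A union bound gives $P\{\operatorname{CIC}_n(J)>z\}\le4e^{-z}$. The set $N_L$ has at most $1/L$ components, and each is rejected with probability at most $\alpha_nL$. This proves (3.8). ∎

### S4. Proof of Theorem 3

(a) By (S.1), $J$ is not inert. So there are a window $I\subset J$ and $g\in\mathcal G$ for which

$$\Delta=\chi_I(X,X')\{m_g(X)-m_g(\tilde X)\}$$

is nonzero with positive probability. Since $\chi_I=\operatorname{sign}\{X(c)-\tilde X(c)\}$, the variable $\Delta$ is a symmetric function of $(X,\tilde X)$. This pair is exchangeable by Lemma 1. Thus $\nu(\cdot)=E[\Delta\,1\{(X,\tilde X)\in\cdot\}]$ is a nonzero symmetric signed measure on $C^2$.

Suppose that $\nu(B\times B)=0$ for all $B\in\mathcal B$. Expanding $\nu\{(B\cup B')^2\}$ gives $\nu(B\times B')=0$ for disjoint $B,B'\in\mathcal B$, and then for all $B,B'\in\mathcal B$ by additivity. These rectangles form a generating $\pi$-system, so $\nu=0$, a contradiction.

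Choose $B$ with $\nu(B\times B)\ne0$, and let $l$ be the index of $(B,g)$. Symmetry between the two subjects and Lemma 1 give

$$ED_{12}=2E\{\chi_I\,m_g(X)\,1(X,\tilde X\in B)\}=\nu(B\times B)\ne0.$$

Since $|D_{ij}|\le1$, either pairing satisfies

$$Q_n(I,l)\ge n^{-1}\Big(\sum D_{ij}\Big)^2. \tag{S.2}$$

The strong law for the natural pairing gives $\liminf Q_n(I,l)/n>0$ almost surely. The penalty of this fixed term is $O(\log\log n)$, uniformly over all candidate intervals containing $J$. This proves (a).

(b) The threshold in (2.7) is $o(n)$. By the preceding uniformity, almost surely every interval $J\not\subset N$ with rational endpoints is contained in an accepted interval for only finitely many $n$. On this event, for every $\eta>0$ and all large $n$,

$$\text{each accepted interval lies in the }\eta\text{-neighborhood of one component of }N_L. \tag{S.3}$$

Otherwise, there would be a subsequence of violating intervals whose endpoints converge to some $s,t$ with $t-s\ge L$. Every rational interval with closure in $(s,t)$ would be contained in infinitely many of them, and hence in $N$. Then $(s,t)$ would lie in one component of $N_L$, a contradiction.

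Thus $\limsup\lambda(\hat N\setminus N_L)\le2\eta/L$ for every $\eta>0$. The last assertion follows from (3.8). ∎

### S5. Proof of Theorem 4

We first record a standard support estimate; compare Bass (1998, Section I.8).

**Lemma 2.** *Let $dZ=\theta_t\,dt+\sigma_t\,dW$ on $[0,T]$ in a filtration $(\mathcal H_t)$. Let $\psi$ be an $\mathcal H_0$-measurable, $\Lambda$-Lipschitz function with $\psi(0)=Z(0)$. Suppose that $|\theta_t|$, $|\sigma_t|$ and $1/|\sigma_t|$ are at most $\Lambda$ before the first time $\zeta$ at which $|Z-\psi|=\eta$. Then*

$$P\Big(\sup_{t\le T}|Z(t)-\psi(t)|<\eta\ \Big|\ \mathcal H_0\Big)\ge e^{-4\Lambda^4T}\,P\Big(\sup_{t\le\Lambda^2T}|W(t)|<\eta\Big)^2.$$

*Proof.* Apply Girsanov's theorem to remove the drift of $Z-\psi$ before $\zeta$. The integrand $(\theta_t-\psi'(t))/\sigma_t$ is bounded by $2\Lambda^2$, so the density has conditional second moment at most $e^{4\Lambda^4T}$. Under the new measure, $Z-\psi$ stopped at $\zeta$ is a time-changed Brownian motion whose clock does not exceed $\Lambda^2T$. It stays in $(-\eta,\eta)$ with conditional probability at least $P(\sup_{t\le\Lambda^2T}|W(t)|<\eta)$. The conditional Cauchy–Schwarz inequality completes the proof. ∎

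Applying Lemma 2 to a piecewise linear path from $X(0)$ through interior points of the sets $H_j\cap O$ shows that (A3) implies (A2).

For $h=2^{-k}$, choose $c\in h\mathbb Z$ with $|c-u|\le h/2$, and put $I_h=[a,b]=[c-4h,c+4h]$.

**Lemma 3.** *Assume (A1) and (A3), and let $u$ have order $p$. There are an index $l$ and positive constants $c_2,h_0,n_0$ such that, for $n\ge n_0$ and $1/n\le h\le h_0$,*

$$P\{Q_n(I_h,l)<c_2nh^{2p+3}\}\le2\exp(-c_2nh^{2p+3}).$$

*Proof.* The ball $B_0$ contains an $O$-valued curve in the support of $\mu$. By approximating it, choose a rational polynomial $x_0$ and a rational $r>0$ with three properties:

- the ball $B=\{x:\|x-x_0\|<4r\}$ lies in $B_0$;
- the closed tube of radius $4r$ around the graph of $x_0$ lies in $[0,1]\times O$;
- $q=\mu\{\|x-x_0\|<r\}>0$.

Let $l$ be the index of $(B,g)$. Take $h_0\le\delta/6$ so small that $5h_0^{1/2}+8h_0\|x_0'\|<r$.

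Let $\mathcal F_a$ be generated by all the curves up to time $a$. Given $\mathcal F_a$, the sorted pairing is fixed and its terms $D_{ij}$ are independent.

*Step 1: All pairs contribute with the same sign.* Fix $i\ne j$, and write $\chi=\chi_{I_h}(X_i,X_j)$ and $1_i=1(X_i,\tilde X_i\in B)$. Applying $\Phi_{I_h}$ to this pair preserves the law of the curves and fixes every $\mathcal F_a$-measurable variable. Hence

$$E\{\chi\,g(Y_i)1_i\mid\mathcal F_a\}=\tfrac12E[\chi\{m_g(X_i)-m_g(\tilde X_i)\}1_i\mid\mathcal F_a].$$

The function $e=\chi(X_i-\tilde X_i)$ is nonnegative and vanishes outside $I_h$. Apply (3.9) to the curves $X_i$ and $\tilde X_i$, which differ by $e$. The same argument with $-\chi$ shows that $\varsigma$ times the contribution of subject $j$ is nonnegative. Therefore

$$\varsigma E(D_{ij}\mid\mathcal F_a)\ge\tfrac12\kappa h^{p+1}E\Big\{1_i\min_{|t-u|\le h}e(t)\ \Big|\ \mathcal F_a\Big\}\ge0. \tag{S.4}$$

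Since $D_{ij}=D_{ji}$, either member of the pair may play the role of $i$.

*Step 2: Many pairs start close together.* Call subject $i$ *good* if $\sup_{t\le a}|X_i(t)-x_0(t)|<r$. Except with probability $e^{-nq^2/2}$, at least $nq/2$ subjects are good. Call a sorted pair *useful* if it has a good member and $|X_i(a)-X_j(a)|\le h^{1/2}$.

The intervals between paired values at time $a$ have disjoint interiors, and the values of good subjects lie in an interval of length $2r$. So at most $2+2rh^{-1/2}\le2+2rn^{1/2}$ pairs with a good member fail to be useful. For large $n$, there are therefore at least $nq/8$ useful pairs.

*Step 3: Useful pairs often form a wide lens.* Consider a useful pair with $i$ good. Let $\psi$ be piecewise linear, with values $0,-4,4,4,-4,0$ at $0,1,2,6,7,8$. Consider the event that, for all $t\in I_h$,

$$|X_i(t)-X_i(a)-h^{1/2}\psi((t-a)/h)|<h^{1/2},\qquad|X_j(t)-X_j(a)|<h^{1/2},$$

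and that, for all $t\ge b$,

$$|X_i(t)-x_0(t)-X_i(b)+x_0(b)|<r.$$

On this event, both curves are within $2r$ of $x_0$ on $I_h$, and $X_i$ is within $3r$ of $x_0$ everywhere. Hence $1_i=1$.

All three tubes lie in a fixed compact subset of $[0,1]\times O$. Apply Lemma 2 to the first two after rescaling time by $h$ and space by $h^{1/2}$, and to the third without rescaling. Since the subjects are independent, the event has conditional probability at least some $c_3>0$ that does not depend on $h$ or $n$.

On the event, $X_i-X_j$ is within $3h^{1/2}$ of $h^{1/2}\psi((t-a)/h)$ on $I_h$. It is thus negative at $a+h$ and $a+7h$, and at least $h^{1/2}$ on $[c-2h,c+2h]\supset[u-h,u+h]$. So $\chi=1$, and (S.4) gives

$$\varsigma E(D_{ij}\mid\mathcal F_a)\ge\kappa c_3h^{p+3/2}/2.$$

*Step 4: Concentration.* Except with probability $e^{-nq^2/2}$, the conditional mean of $\varsigma\sum D_{ij}$ is at least $2w$, where $w=\kappa c_3qnh^{p+3/2}/32$. There are at most $n/2$ conditionally independent terms, each in $[-1,1]$. By Hoeffding's inequality, the sum is at least $w$ except with a further probability $e^{-w^2/n}$. Now use (S.2) and take $c_2=\min\{q^2/2,(\kappa c_3q/32)^2\}$. ∎

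The constants in Lemma 3 depend only on $x_0,r,q,\kappa,\delta$ and the bounds for the coefficients in the tube.

*Proof of Theorem 4(a).* We may take $h_0\le1/12$ to be a power of two. Let $J=(s,t)$ contain $[u-M\rho_n,u+M\rho_n]$, and put $d=\min(u-s,t-u)$. Let $h=2^{-k}$ be the largest power of two not exceeding $\min(d/6,h_0)$. Then

$$I_h\subset J,\qquad h\ge h_0d\ge h_0M\rho_n,\qquad2^kd_J(I_h)\le5+1/h_0.$$

For large $n$, we have $\ell_n\ge1$ and $\rho_n\ge1/n$. If $h_0M\ge1$ and $n\ge l$, the triple $(k,I_h,l)$ therefore occurs in (2.6).

In general $|k-k_n|\le\log_2n$, and in the tuned case $|k-k_n|\le1+\log_2(h/\rho_n)$. In both cases, there is a constant $c_4$ such that

$$\operatorname{pen}_J(k,I_h,l)+\log\{4/(\alpha_nL)\}\le c_4\{\ell_n+\log(h/\rho_n)\}.$$

Since $2p+3\ge1$, we also have $c_2nh^{2p+3}\ge c_2(h/\rho_n)\ell_n$. This exceeds the preceding bound when $M\ge M_0$ and $M_0$ is large.

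Consequently, all such intervals $J$ are rejected unless the event in Lemma 3 occurs for some power of two $h\in[h_0M\rho_n,h_0]$. Its probability is at most

$$\sum_h2\exp\{-c_2(h/\rho_n)\ell_n\}\le4e^{-c_2h_0M\ell_n}\le e^{-c_1M\ell_n},$$

with $c_1=c_2h_0/2$, after increasing $M_0$ if necessary.

*Proof of Theorem 4(b).* Combine (3.8), statement (S.3) with $\eta=L/2$, and part (a) at the at most $2/L$ endpoints. After adjusting $c_1$ and $M_0$, their conclusions hold together with the stated probability.

An accepted interval $(s,t)$ then lies in the $L/2$-neighborhood of a component $(u,v)$. If $t>v+M\rho_n$, then $v<1$, and for large $n$,

$$s\le t-L\le v-L/2<v-M\rho_n.$$

This contradicts part (a) at $v$. The left endpoint is handled in the same way. ∎

### S6. Proof of Proposition 1

Put $h=n^{-1/(2p+3)}$ and

$$\beta_0=2\cdot1_{[0,1/2]},\qquad\beta_1=\beta_0-h^p1_{(1/2-h,1/2]}+h^p1_{(1/2,1/2+h]}.$$

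For large $n$, both belong to $\mathcal S_p$, and their null regions differ by length $h$. The function $s\mapsto\int_s^1(\beta_1-\beta_0)$ is a tent of height $h^{p+1}$ and base $2h$. Hence

$$E\Big\{\int(\beta_1-\beta_0)X\Big\}^2=2h^{2p+3}/3.$$

The Kullback–Leibler divergence between the two samples is $1/3$. By Pinsker's inequality, one of the two error probabilities is at least $(1-6^{-1/2})/2>1/4$.

For the upper bound, note that $N=(t_0,1)$. Every $u\in[1/8,t_0]$ satisfies (A4) on the unit ball, with $\delta=1/8$ and with $g$ and $\kappa$ common to the whole class. The constants in Theorem 4(a) can therefore be chosen uniformly.

Apply that result at $t_0$ and at the points $j/8\in(0,t_0)$, which are at most six points in all. For large $n$, any interval of length at least $1/4$ that starts before $t_0-M\rho_n$ contains the closed $M\rho_n$-neighborhood of one of them. Choose $M\ge M_0$ with $6e^{-c_1M}\le\alpha$, and use (3.8). ∎

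### S7. Proof of Theorem 5

As in Shah and Peters (2020), we approximate the law of the sample under an alternative by a mixture of null sample laws. The additional task is to keep the null predictors within the given class.

Fix an alternative. For an integer $k$, let $V=(X(j/k)+\xi_j/k)_{j=0}^k$, where the $\xi_j$ are independent standard normal vectors, independent of $(X,Y)$. Let $v$ be the linear interpolation of $V$. Then $\|X-v\|\to0$ in probability as $k\to\infty$.

Given $V$, the Brownian law of $X$ is reweighted by Gaussian factors at the grid times. By Doob's transform, it is the law of a diffusion with unit diffusion matrix and Gaussian initial law. Its drift $\theta_V(t,z)$ is affine in $z$, with coefficients bounded in $t$.

Let $K_V$ be the law of $Y$ given $V$. Regard $K$ as a map into the separable $L^1$ space containing the conditional densities, so that $K_V=E\{K(X)\mid V\}$. For every bounded continuous map $G$ into that space,

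$$E\|K(X)-K_V\|_1\le2E\|K(X)-G(v)\|_1\longrightarrow2E\|K(X)-G(X)\|_1.$$

Such maps approximate $K$ in mean, so the left side tends to zero. Thus, for each $\eta>0$, the quantity

$$\omega(V)=P(\|X-v\|\ge\eta\mid V)+E\{\|K(X)-K_V\|_1\mid V\}$$

satisfies $E\omega(V)\to0$ as $k\to\infty$.

Take independent copies $V^1,\dots,V^R$, with interpolations $v^1,\dots,v^R$. Let $F$ be the event that these curves are more than $2\eta$ apart at every time in case (i), or at time zero in case (ii). The underlying Brownian motions have distinct starting points, and they never meet when $d\ge2$. Hence, for fixed $R$,

$$\lim_{\eta\downarrow0}\limsup_{k\to\infty}P(F^c)=0.$$

On $F$, define a null law $P_0$ as follows.

- Draw $X(0)$ from the equal mixture of its conditional laws given $V=V^r$, $r\le R$.
- Use the drift $\theta_{V^r}(t,z)$ when $|z-v^r(t)|<\eta$. In case (ii), require in addition that $|X(0)-v^r(0)|<\eta$. Use drift zero otherwise.
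- Given $X$, draw $Y$ from $K_{V^r}$ if $|X(0)-v^r(0)|<\eta$. If there is no such $r$, draw $Y$ from a fixed law.

On $F$ these rules are unambiguous, and the drift is bounded and has the required form.

Let $P_1$ be the equal mixture of the conditional laws of $(X,Y)$ given $V=V^r$. By Girsanov's formula, the $r$th components of $P_0$ and $P_1$ induce the same measure on paths staying within $\eta$ of $v^r$. On these paths they differ only by using $K_{V^r}$ in place of $K(X)$. Their mixtures are therefore within $R^{-1}\sum_r\omega(V^r)$ in total variation.

Average the law of $n$ draws from $P_1$ over $V^1,\dots,V^R$. Conditionally on the $n$ sampled indices being distinct, this is exactly the law of the sample under the alternative. A repeated index has probability at most $n^2/R$. The power is therefore at most

$$\alpha+P(F^c)+nE\omega(V)+n^2/R.$$

Let $k\to\infty$, then $\eta\to0$, and then $R\to\infty$. ∎

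### S8. Proof of Theorem 6

We use a category argument in the spirit of Le Cam and Schwartz (1960). Let $\mathcal M\subset L^2(\mu)$ be the class of $1$-Lipschitz maps into $[-1,1]$. It is closed, because an almost sure limit of such maps is $1$-Lipschitz on a set of full measure and extends to $C$. Hence it is complete.

For a rational open interval $J$ with midpoint $c$, the set of $m\in\mathcal M$ for which $J$ is removable is closed. It has empty interior: if it contains $m$, it does not contain $x\mapsto(1-s)m(x)+s\sin x(c)$ for any $s\in(0,1)$. So the maps with $N=\emptyset$ form a dense $G_\delta$ set in $\mathcal M$.

Composing $m$ with linear interpolation on finer and finer grids shows that maps depending on finitely many values are dense in $\mathcal M$. Their null regions are finite unions of intervals of total length one.

Suppose that a consistent sequence $\check N_n$ exists, and put $f_n(m)=E_m\lambda(\check N_n)$. Each $f_n$ is continuous, since the Kullback–Leibler divergence between the samples under $m$ and $m'$ is $n\|m-m'\|_{L^2(\mu)}^2/2$. The $G_\delta$ set

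$$\bigcap_k\bigcup_{n\ge k}\{f_n>1/2\}$$

contains all maps depending on finitely many values, so it is dense. By Baire's theorem, it contains a map with $N=\emptyset$. Consistency at that map requires $f_n\to0$, a contradiction. ∎

## References

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory 37*, 1034–1054.

Bass, R. F. (1998). *Diffusions and Elliptic Operators*. Springer, New York.

Berrett, T. B., Y. Wang, R. F. Barber, and R. J. Samworth (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. Ser. B 82*, 175–197.

Bladt, M. and M. Sørensen (2014). Simple simulation of diffusion bridges with application to likelihood inference for diffusions. *Bernoulli 20*, 645–675.

Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B 80*, 551–577.

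Ferraty, F., P. Hall, and P. Vieu (2010). Most-predictive design points for functional data predictors. *Biometrika 97*, 807–824.

Hall, P. and G. Hooker (2016). Truncated linear models for functional data. *J. R. Stat. Soc. Ser. B 78*, 637–653.

Hore, R., J. A. Soloff, R. F. Barber, and R. J. Samworth (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

Huang, D. and L. Janson (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist. 48*, 3021–3042.

Huang, Y. and Q. Wang (2021). A functional information criterion for region selection in functional linear models. *Statist. Sinica*. doi:10.5705/ss.202019.0409.

James, G. M., J. Wang, and J. Zhu (2009). Functional linear regression that's interpretable. *Ann. Statist. 37*, 2083–2108.

Karlin, S. and J. McGregor (1959). Coincidence probabilities. *Pacific J. Math. 9*, 1141–1164.

Le Cam, L. and L. Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist. 31*, 140–150.

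Lin, Z., J. Cao, L. Wang, and H. Wang (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist. 26*, 306–318.

Lowther, G. (2009). Limits of one-dimensional diffusions. *Ann. Probab. 37*, 78–106.

Lundborg, A. R., R. D. Shah, and J. Peters (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. Ser. B 84*, 1821–1850.

Manten, G., C. Casolo, E. Ferrucci, S. W. Mogensen, C. Salvi, and N. Kilbertus (2024). Signature kernel conditional independence tests in causal discovery for stochastic processes. arXiv:2402.18477.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat. 6*, 1745–1778.

Naepels, U. and V. M. Panaretos (2026). Inference for functional data under Markov constraints. arXiv:2604.18229.

Poß, D., D. Liebl, A. Kneip, H. Eisenbarth, T. D. Wager, and L. F. Barrett (2020). Superconsistent estimation of points of impact in non-parametric regression with functional predictors. *J. R. Stat. Soc. Ser. B 82*, 1115–1140.

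Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist. 48*, 1514–1538.

Tang, Y. and B. Li (2026). A reproducing-kernel-based nonparametric test for conditional independence of functional data. arXiv:2603.13704.

Zhou, J., N.-Y. Wang, and N. Wang (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica 23*, 25–50.

Zhu, X., Y. Li, S. Ma, and M. Wu (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.
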